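# Adversarial Example Games by Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who cannot query its target needs one attack that works against a whole hypothesis class. The main theorem of Bose et al. (2020) says that, for a convex loss and a convex class, such an attacker loses nothing by moving first. The existing proofs apply Fan's minimax theorem to a weakly compact set of adversarial distributions. We give a one-page proof that builds the optimal generator directly. The attacker repeatedly cuts its set of allowed perturbations in two and keeps one half by tossing a biased coin. A suitable bias preserves the value of the game, and the sets shrink to the adversarial example. The proof invokes no minimax theorem and no topology on measures. It allows arbitrary data distributions and unbounded losses.

## 1 Introduction

Adversarial examples often transfer between classifiers, so a model can be attacked without ever being queried. Bose et al. [1] study this *NoBox* threat model through a zero-sum game between a randomized generator of attacks and a classifier. Their main result [1, Prop. 1] exchanges the minimum and the maximum in this game. It follows that a single generator forces on every classifier in the class a loss at least as large as the best robust risk in the class.

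The standard route to this result [1, 13] replaces generators by the distributions they induce. Carried out in full, it has four parts:

1. Prove that these distributions form a weakly compact convex set.
2. Prove that the payoff is weakly semicontinuous.
3. Apply Fan's theorem [5].
4. Turn the optimal distribution back into a generator.

In this work we stay in the input space, where the argument can follow the bisection proof of the Bolzano–Weierstrass theorem.

**Contributions.** We prove the minimax theorem (Proposition 1) from two short lemmas. The first says that repeated halving of a compact set leaves a point. The second says that an attacker with two options, who would like to choose after seeing the classifier, can toss a coin instead without lowering the value of the game. Appendix A contains the entire proof and can be read directly after the statement.

We also make the scope of the theorem precise. The statement in [1] omits the regularity hypotheses of the version of Fan's theorem quoted in its proof, and it is false without them (§4.1). We state these hypotheses explicitly. We then derive both cases highlighted in [1]: linear classifiers on fixed features (§4.1) and all measurable classifiers (§4.2).

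## 2 Background and Preliminaries

Inputs lie in a metric space $(\mathcal X,d)$ whose closed balls are compact, and labels lie in a finite set $\mathcal Y$. This includes every closed subset of $\mathbb R^m$, such as a cube or a pixel grid, with a convex distance on $\mathbb R^m$ as in [1]. Indeed, such a distance is continuous, and its balls are closed convex sets that contain no ray. We make no other use of the convexity of $d$.

A classifier maps $\mathcal X$ to a convex set $S$ of outputs, such as logits or probability vectors. A loss is a function $\ell:S\times\mathcal Y\to(-\infty,\infty]$. We call it convex if it is convex in its first argument.

**Adversarial attacks.** Given a budget $\epsilon\ge0$, an attack on $(x,y)$ replaces $x$ by a point of the ball $B_\epsilon(x)=\{x'\in\mathcal X: d(x,x')\le\epsilon\}$.

**NoBox attacks.** The attacker knows a nonempty hypothesis class $\mathcal F$ containing the target, the distribution $\mathcal D$ of the examples to be attacked, and a reference distribution $\mathcal D_{\rm ref}$. Both distributions are arbitrary Borel probability measures on $\mathcal X\times\mathcal Y$.

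## 3 Adversarial Example Games

**Framework.** Let $z\sim p_z$ be a latent variable in $\mathcal Z$, independent of the data. The set $\mathcal G_\epsilon$ of generators consists of all measurable maps $g$ with $g(x,y,z)\in B_\epsilon(x)$. As in the proof in [1], the generator can draw coin tosses from $z$. Formally, $p_z$ is atomless (e.g., uniform or Gaussian), so there are functions $z_1,z_2,\dots$ of $z$ that are independent and uniform on $[0,1]$.

For $\lambda\ge0$ the payoff is

$$
\varphi_\lambda(f,g)=\mathbb E_{(x,y)\sim\mathcal D,\,z\sim p_z}\big[\ell(f(g(x,y,z)),y)\big]+\lambda\,\mathbb E_{(x,y)\sim\mathcal D_{\rm ref}}\big[\ell(f(x),y)\big],
\tag{AEG}
$$

where the second term is omitted if $\lambda=0$. We write $p_g$ for the law of $(g(x,y,z),y)$.

**Regularity.** Fan's theorem requires a real-valued payoff that is semicontinuous in the attacker's strategy. Accordingly, we call the game *regular* if

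- **(R1)** the losses in (AEG) are integrable for all $f\in\mathcal F$ and $g\in\mathcal G_\epsilon$;
- **(R2)** $x\mapsto\ell(f(x),y)$ is upper semicontinuous for all $f\in\mathcal F$ and $y\in\mathcal Y$.

Condition (R2) is the usual form of the semicontinuity assumption [13]. One may instead assume upper semicontinuity of the payoff in $p_g$, which is literally what Fan's theorem asks for. Appendix C shows that the same construction works in that case.

## 4 Theoretical results

A *Nash equilibrium* is a pair $(f^*,g^*)$ such that $\varphi_\lambda(f^*,g)\le\varphi_\lambda(f^*,g^*)\le\varphi_\lambda(f,g^*)$ for all $f$ and $g$.

**Proposition 1.** *Let $\ell$ and $\mathcal F$ be convex, and let the game be regular. Then*

$$
\inf_{f\in\mathcal F}\ \max_{g\in\mathcal G_\epsilon}\varphi_\lambda(f,g)=\max_{g\in\mathcal G_\epsilon}\ \inf_{f\in\mathcal F}\varphi_\lambda(f,g),
\tag{1}
$$

*and all the maxima are attained. If the infimum on the left is attained, then the game has a Nash equilibrium, and (1) reads $\min\max=\max\min$.*

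*Proof sketch.* Let $v$ be the left side of (1). Suppose that the attacker announces a random set of candidate examples, sees the classifier, and then picks the most damaging candidate. Announcing the whole ball $B_\epsilon(x)$ guarantees $v$.

Now cut the announced set in two, and offer the attacker a bonus for picking from the first half. The guaranteed payoff is a convex function of the bonus, and its slope at zero lies between $0$ and $1$. Announcing the first half with this probability, and the second half otherwise, still guarantees $v$.

Repeating the cut shrinks the set to one point $g^*(x,y,z)$, and the guarantee survives by monotone convergence. No choice is then left to make after seeing the classifier. The complete proof is in Appendix A. ∎

The table shows what replaces each part of the standard route.

| Task | Standard route | This proof |
|---|---|---|
| Find a limiting attack | Tightness, Prokhorov's theorem and weak closedness | Nested compact sets |
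| Pass to the limit in the payoff | Weak semicontinuity of integrals | Monotone convergence |
| Exchange the players | Fan's theorem | One subgradient per cut |
| Obtain a generator | Disintegrate a coupling and represent the kernel as a function of $z$ | The limit is already a generator |

The subgradients need nothing beyond nearest-point projection in $L^2$. For a finite dataset they are subgradients of convex functions on $\mathbb R^N$ (see the remark ending Appendix A).

### 4.1 A simple setup: linear classifiers on fixed features

Let $f_w=w^\top\psi$, where $\psi:\mathcal X\to\mathbb R^p$ is continuous and $w$ ranges over a convex set. Let $\ell$ be the cross-entropy of the logits or the squared loss. Then (R2) holds. Condition (R1) holds when $\max_{B_\epsilon(x)}\|\psi\|^2$ is integrable under $\mathcal D$ and $\mathcal D_{\rm ref}$, which is automatic for finite datasets or compact $\mathcal X$. So Proposition 1 applies. If the weights range over a compact set, an equilibrium exists, because $w\mapsto\max_g\varphi_\lambda(f_w,g)$ is finite and convex on the whole space, hence continuous.

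This setup also shows why Proposition 1 must be worded differently from [1]. Take $\mathcal X=[0,1]$, $\epsilon=1$, $\lambda=0$, and a single data point with label $+1$. The logistic loss at $x'$ is $\log(1+e^{-w\psi(x')})$, with $w\in\mathbb R$.

**Semicontinuity cannot be dropped.** Let $\psi(x)=x$ for $x>0$ and $\psi(0)=1$. All the convexity hypotheses hold, and so does (R1). Letting $x'\downarrow0$ gives $\sup_g\varphi_0(f_w,g)\ge\log2$ for every $w$. On the other hand $\psi>0$ everywhere, so for each fixed $g$ dominated convergence gives $\varphi_0(f_w,g)\to0$ as $w\to\infty$. Thus $\inf\sup=\log 2$, while $\sup\inf=0$.

**The infimum need not be a minimum.** Let $\psi\equiv1$. The game is regular and has value $0$, but every payoff is positive.

### 4.2 General multi-class classification

The class of all measurable classifiers violates (R2). The theorem still holds for it, because a generator that is optimal against continuous classifiers is also optimal against measurable ones.

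**Proposition 2.** *Let $S\subseteq\mathbb R^k$ be convex. Let $\ell\ge0$ be convex, Borel, and finite on the relative interior of $S$. Let $\mathcal F$ consist of all Borel maps $\mathcal X\to S$. Then*

$$
\inf_{f\in\mathcal F}\ \sup_{g\in\mathcal G_\epsilon}\varphi_\lambda(f,g)=\max_{g\in\mathcal G_\epsilon}\ \inf_{f\in\mathcal F}\varphi_\lambda(f,g).
$$

*If moreover $S$ is compact and $\ell$ is lower semicontinuous, the game has a Nash equilibrium.*

The proof is in Appendix B. The last assertion covers the cross-entropy and the squared loss on the probability simplex, for any number of classes.

## 5 Related Work

The closest results are those of Bose et al. [1] and Meunier et al. [13]. The latter prove duality for randomized classifiers with bounded upper semicontinuous losses, again through weak compactness and Fan's theorem. Our argument also gives that duality, since it uses only that the loss is convex in the defender's strategy and upper semicontinuous in the input.

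For unrestricted binary classifiers, Pydi and Jog [14] prove minimax theorems by capacities and optimal transport, and Frank and Niles-Weed [6] do so by Fenchel–Rockafellar duality. These works treat nonconvex losses, which we do not. Optimal robust classifiers are shown to exist in [6] and, in a multi-class setting, in [7]. We include Proposition 2 to cover the scope of [1] and claim no priority for it.

Abstract minimax theorems have several short proofs, including those of Kneser [8], Borwein and Zhuang [2], Komiya [9] and, in finite dimension, Calder [3]. They take a compact strategy set and a semicontinuous payoff as given, so they address only the third row of the table in §4.

Both of our lemmas use classical ideas. Lemma 1 is a successive-refinement construction of a measurable selection, in the tradition of [11, 4]. Lemma 2 is a minimax statement with two actions per sample point. We prove it by the perturbation-function method of convex duality [15], and it is close in spirit to Strassen's use of the Hahn–Banach theorem to produce kernels [16]. Our contribution is to let the second lemma steer the first, so that the two-action case yields the whole theorem. We are not aware of an earlier proof along these lines.

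## 6 Conclusion

An optimal NoBox generator can be built one coin toss at a time, with each toss preserving the value of the game. This proves the minimax theorem for adversarial example games without passing to a space of distributions. Each bias comes from an optimization over the whole hypothesis class, so we make no claim of computational efficiency. Like the original theorem, the result does not cover nonconvex classes such as networks of a fixed architecture.

## Broader Impact

This work simplifies the proof of a known guarantee and provides no new practical attack. Explicit hypotheses may help those who evaluate robustness to decide when the guarantee applies.

---

# Supplementary Materials

## A Proof of Proposition 1

Let $E$ be a metric space with a countable base $U_1,U_2,\dots$. A *random compact set* $K$ assigns a nonempty compact subset of $E$ to each point of a measurable space, in such a way that $\{K\cap C\ne\emptyset\}$ is an event for every closed $C$. For upper semicontinuous $h$ we write $h(K)=\max_Kh$. This is measurable, since $h(K)\ge t$ exactly when $K$ meets the closed set $\{h\ge t\}$.

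The *$n$-th halves* of $K$ are $K\cap\overline{U_n}$ and $K\setminus U_n$. Where one of them is empty, we replace it by the other. Their union is $K$, and they are random compact sets because $\overline{U_n}$ and $E\setminus U_n$ are closed. A *bisection* is a sequence $K_0\supseteq K_1\supseteq\cdots$ of random compact sets in which $K_n$ equals one $n$-th half of $K_{n-1}$ on some event, and the other half off that event.

**Lemma 1.** *For every bisection, $\bigcap_nK_n$ is a single point $\xi$. This point is measurable, and $h(K_n)\downarrow h(\xi)$ for every upper semicontinuous $h$.*

*Proof.* The intersection is nonempty by compactness. Given two distinct points, some $U_n$ contains the first while $\overline{U_n}$ omits the second, and then $K_n$ cannot contain both. By compactness again, $\xi$ lies in a closed set $C$ if and only if every $K_n$ meets $C$. This proves measurability, and taking $C=\{h\ge t\}$ gives the limit. ∎

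In particular, by always keeping a half on which the maximum of $h$ is larger, we see that

$$
\text{every random compact set }K\text{ contains a measurable point }\xi\text{ with }h(\xi)=h(K).
\tag{2}
$$

**Lemma 2.** *Let $v\in\mathbb R$, and let $a_f,b_f$ be integrable random variables that are convex in $f\in\mathcal F$. Suppose that $\mathbb E\max(a_f,b_f)\ge v$ for all $f$. Then there is a random variable $\theta$ with values in $[0,1]$ such that $\mathbb E[\theta a_f+(1-\theta)b_f]\ge v$ for all $f$.*

*Proof.* For a bonus $u\in L^1$, put

$$
V(u)=\inf_{f\in\mathcal F}\mathbb E\max(a_f+u,\;b_f).
$$

We have $v\le V(0)<\infty$ and $V(u)\le V(u')+\mathbb E(u-u')^+$, so $V$ is finite and Lipschitz. It is convex, because the expectation is jointly convex in $(f,u)$. A continuous convex function on a normed space has a subgradient at every point, so some $\theta\in L^\infty=(L^1)^*$ satisfies

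$$
\mathbb E[\theta u]\le V(u)-V(0)\le\mathbb E[u^+]\qquad\text{for all }u\in L^1.
\tag{3}
$$

The choices $u=\mathbf 1_{\{\theta>1\}}$ and $u=-\mathbf 1_{\{\theta<0\}}$ show that $0\le\theta\le1$ almost surely. For $u=b_f-a_f$ we have $V(u)\le\mathbb E b_f$. Hence (3) gives $\mathbb E[\theta(b_f-a_f)]\le\mathbb E b_f-v$, which is the claim. ∎

**Proof of Proposition 1.** Work on the probability space of $(x,y,z)\sim\mathcal D\otimes p_z$, and let $\Sigma_n$ be the $\sigma$-algebra generated by $x,y,z_1,\dots,z_n$. Put

$$
E=\mathcal X\times\mathcal Y,\qquad K_0=B_\epsilon(x)\times\{y\},\qquad h_f(x',y')=\ell(f(x'),y')+c_f,
$$

where the constant $c_f$ is the second term of (AEG). The function $h_f$ is upper semicontinuous on $E$ and convex in $f$. The set $K_0$ is a $\Sigma_0$-measurable random compact set, since it meets a closed set $C$ exactly when $x$ is at distance at most $\epsilon$ from $\{x':(x',y)\in C\}$.

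*Step 1: the value.* The measurable points of $K_0$ are exactly the pairs $\xi=(g,y)$ with $g\in\mathcal G_\epsilon$, and $\mathbb E h_f(\xi)=\varphi_\lambda(f,g)$. So by (2) and (R1), $h_f(K)$ is integrable for every random compact set $K\subseteq K_0$, and

$$
\max_g\varphi_\lambda(f,g)=\mathbb E h_f(K_0).
$$

(For $\lambda=0$ this is the robust risk of [12].) Let $v=\inf_f\mathbb E h_f(K_0)$ be the left side of (1). Every $g$ satisfies $\inf_f\varphi_\lambda(f,g)\le v$. It therefore suffices to find $g^*$ with $\varphi_\lambda(f,g^*)\ge v$ for all $f$, and we may assume $v>-\infty$.

*Step 2: the coin tosses.* We construct a bisection in which $K_n$ is $\Sigma_n$-measurable and

$$
\mathbb E h_f(K_n)\ge v\qquad\text{for all }f\in\mathcal F.
\tag{4}
$$

This holds for $n=0$. Given $K_{n-1}$, let $K',K''$ be its $n$-th halves, and put $a_f=h_f(K')$ and $b_f=h_f(K'')$. These are convex in $f$, being maxima of convex functions, and $\max(a_f,b_f)=h_f(K_{n-1})$. Lemma 2, applied on $\Sigma_{n-1}$, gives a bias $\theta$. Let $K_n=K'$ if $z_n<\theta$, and $K_n=K''$ otherwise. Since $z_n$ is uniform and independent of $\Sigma_{n-1}$,

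$$
\mathbb E h_f(K_n)=\mathbb E[\theta a_f+(1-\theta)b_f]\ge v.
$$

*Step 3: the limit.* By Lemma 1, the sets $K_n$ shrink to a point $(g^*,y)$ with $g^*\in\mathcal G_\epsilon$. Monotone convergence and (4) give

$$
\varphi_\lambda(f,g^*)=\lim_n\mathbb E h_f(K_n)\ge v\qquad\text{for all }f\in\mathcal F.
$$

This proves (1). If $f^*$ attains the infimum on the left of (1), then $\varphi_\lambda(f^*,g)\le v\le\varphi_\lambda(f,g^*)$ for all $f$ and $g$, so $(f^*,g^*)$ is a Nash equilibrium. ∎

**Remark (the subgradient is elementary).** For a finite dataset, $K_{n-1}$ takes finitely many values. Lemma 2 can then be applied on the finite $\sigma$-algebra that $K_{n-1}$ generates, where $L^1=\mathbb R^N$.

In general, one projection suffices. The closed convex cone in $L^2\times\mathbb R$ generated by $\{(u,t):t\ge V(u)-V(0)\}$ lies in $\{t\ge-\|u\|_2\}$, so it omits $e=(0,-1)$. Let $r=(\alpha,-\beta)$ be $e$ minus its nearest point in the cone. Then $\langle r,\cdot\rangle\le0$ on the cone, and $\beta=\langle r,e\rangle=\|r\|^2>0$. So $\theta=\alpha/\beta$ satisfies (3) on $L^2$. As before $0\le\theta\le1$, and (3) extends to $L^1$ by density.

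## B Proof of Proposition 2

**Equality of the values.** Write the relative interior $S^\circ$ as an increasing union of compact convex sets $S_j$, all containing a point $s_0$. Let $\mathcal F_0$ consist of the continuous maps from $\mathcal X$ into some $S_j$. This class is convex. Its losses are bounded and continuous, because a finite convex function on $S^\circ$ is continuous. Proposition 1 for $\mathcal F_0$ gives a value $v$ and a generator $g^*$ such that, with $\mu=p_{g^*}+\lambda\mathcal D_{\rm ref}$,

$$
\varphi_\lambda(f,g^*)=\int\ell(f(x),y)\,d\mu\ge v
\tag{5}
$$

for all $f\in\mathcal F_0$. We extend (5) to every Borel $f$ in three steps.

1. Suppose $f$ takes values in some $S_j$. Continuous functions are dense in $L^1$ of a finite Borel measure on a metric space, so $f$ is a $\mu$-a.e. limit of continuous maps. Project these maps onto $S_j$ and use bounded convergence.
2. Suppose $f$ takes values in $S^\circ$. Replace it by $s_0$ on $\{f\notin S_j\}$. This raises the integral by at most $\mu(f\notin S_j)\max_y\ell(s_0,y)$, which tends to $0$ as $j\to\infty$.
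3. For general $f$ and $0<t<1$, the map $(1-t)f+ts_0$ takes values in $S^\circ$. Use the convexity of $\ell$ and let $t\downarrow0$.

The first assertion follows from

$$
v\le\inf_{\mathcal F}\varphi_\lambda(\cdot,g^*)\le\sup_g\inf_{\mathcal F}\varphi_\lambda\le\inf_{\mathcal F}\sup_g\varphi_\lambda\le\inf_{\mathcal F_0}\sup_g\varphi_\lambda=v.
$$

**An optimal classifier.** Now let $S$ be compact and $\ell$ lower semicontinuous. We use Komlós's theorem [10]: every bounded sequence in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere.

Take two disjoint copies of $\mathcal X\times\mathcal Y$. Let $\nu$ equal $\mathcal D$ on the first and $\lambda\mathcal D_{\rm ref}$ on the second. Let $T(x)=B_\epsilon(x)$ on the first and $T(x)=\{x\}$ on the second. By Step 1 of Appendix A, there are $f_n\in\mathcal F_0$ such that the functions

$$
M_n(x,y)=\max_{x'\in T(x)}\ell(f_n(x'),y)\ge0
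$$

satisfy $\int M_n\,d\nu\to v$. After passing to a subsequence, their Cesàro means converge $\nu$-a.e. to some $M$. Fatou's lemma gives $\int M\,d\nu\le v$.

Let $\bar f_n$ be the corresponding Cesàro means of the $f_n$. For each $x'$, the cluster points of $(\bar f_n(x'))_n$ form a nonempty compact subset of $S$. This set meets a closed set $C$ exactly when $\liminf_n\operatorname{dist}(\bar f_n(x'),C)=0$, so it is a random compact set on $\mathcal X$. Lemma 1 gives a Borel choice $f^*(x')$ of cluster point. By lower semicontinuity and convexity, for $\nu$-a.e. $(x,y)$ and every $x'\in T(x)$,

$$
\ell(f^*(x'),y)\le\limsup_n\ell(\bar f_n(x'),y)\le M(x,y).
$$

Hence $\varphi_\lambda(f^*,g)\le v$ for every $g$. Together with (5), this shows that $(f^*,g^*)$ is a Nash equilibrium. ∎

## C Semicontinuity in the distribution

This appendix is not used elsewhere. It shows that bisection also works under the semicontinuity hypothesis in the form needed by the argument of [1].

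**Proposition 3.** *Proposition 1 remains true if (R2) is replaced by the following condition: for each $f\in\mathcal F$, the loss of $f$ is Borel, and $p_g\mapsto\varphi_\lambda(f,g)$ is upper semicontinuous on $\{p_g:g\in\mathcal G_\epsilon\}$ for weak convergence.*

*Proof.* To handle suprema of Borel functions, we use the measurable projection and selection theorems [4, Ch. III]. Let $(\Omega,\Sigma,P)$ be a probability space, let $E$ be Polish, and let $\Gamma\in\Sigma\otimes\mathcal B(E)$. Then the projection of $\Gamma$ to $\Omega$ lies in the completion of $\Sigma$, and some $\Sigma$-measurable $\xi$ satisfies $(\omega,\xi(\omega))\in\Gamma$ for almost every $\omega$ in this projection.

Keep the notation of Appendix A, now with $h_f(K)=\sup_Kh_f$. Let $K\subseteq K_0$ be a $\Sigma_n$-measurable random compact set. Its graph is measurable, being the complement of $\bigcup_j\{K\cap\overline{U_j}=\emptyset\}\times U_j$. By projection, $h_f(K)$ has a $\Sigma_n$-measurable version. By selection, there are $\Sigma_n$-measurable points $\xi_k\in K$ with

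$$
h_f(\xi_k)\ge\min(h_f(K),k)-1/k\qquad\text{almost surely.}
$$

On the exceptional null set we use any point of $K$ given by Lemma 1. Since $h_f(K)\ge h_f(\xi_1)$, which is integrable, monotone convergence gives

$$
\mathbb E h_f(K)=\sup\{\mathbb E h_f(\xi):\ \xi\in K\text{ is }\Sigma_n\text{-measurable}\}.
\tag{6}
$$

This quantity is finite. Otherwise (6) for $K_0$ would give $\Sigma_0$-measurable points $\xi_k\in K_0$ with $\mathbb E h_f(\xi_k)\ge2^k$. The generator that uses $z$ to play $\xi_k$ with probability $2^{-k}$ would then violate (R1).

Step 1 of Appendix A therefore holds with $\sup_g$ in place of $\max_g$, and Step 2 is unchanged. In Step 3, fix $f$ and use (4) and (6) to choose measurable points $\xi_n\in K_n$ with $\mathbb E h_f(\xi_n)\ge v-1/n$. The compact sets $K_n$ shrink to $(g^*,y)$, so $\xi_n\to(g^*,y)$ pointwise, and hence in law. The assumed semicontinuity gives $\varphi_\lambda(f,g^*)\ge v$. Finally, applying this conclusion to the class $\{f\}$ shows that each $\sup_g\varphi_\lambda(f,g)$ is attained. ∎
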